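\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\rank}{Rank}
\DeclareMathOperator{\vecm}{Vec}
\DeclareMathOperator{\col}{Col}

\begin{document}

\title{The Fundamental Lemma for Affine Systems:\\ A Proof by Continuing the Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof of the fundamental lemma for
affine systems. The lemma concerns noise-free data from a controllable
discrete-time system with $n$ states, driven by an input that is persistently
exciting of order $n+L+1$. It asserts that the input-state data matrix of depth
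$L$, bordered by a row of ones, has full row rank, so that the data parametrize
all trajectories of length $L$. If the data missed a direction, we could continue
the experiment until that direction first appears. This one event would add $n+2$
to the rank of a deeper data matrix, which has room for at most $n+1$. Neither
the Cayley--Hamilton theorem nor the fundamental lemma for linear systems is used.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} fundamental lemma of J.C. Willems and co-authors
\cite{Willems} dates from 2005. It says that one persistently exciting experiment
on a controllable linear system spans all trajectories of a given length. The
original proof works with polynomial annihilators of the behavior. A state-space
proof was given in \cite{vanWaarde}, and a quantitative one, built on
\cite{GreenMoore}, in \cite{BerberichProof}. A constructive proof for
single-input systems appears in \cite{Markovsky}.

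Affine systems entered this literature through the predictive control of
nonlinear plants. The authors of \cite{BerberichMPC} showed that affine
combinations of the data describe all trajectories, provided that a certain
matrix has full row rank. Martinelli, Gargiani, Draskovic and Lygeros
\cite[Theorem~1]{Martinelli} then derived this rank condition from
controllability and persistency of excitation of order $n+L+1$, where $n$ is the
state dimension and $L$ the length of the trajectories. More recently, Padoan,
Eising and Markovsky \cite{Padoan} weakened the excitation assumption by
bordering the input Hankel matrix with a row of ones.

The proofs in \cite{vanWaarde,BerberichProof,Martinelli} share an algebraic core.
They eliminate the state by the Cayley--Hamilton theorem, and then solve a block
triangular system to reach the controllability matrix. Our aim is to remove this
core. We keep the idea, used in \cite{Willems,vanWaarde}, of passing to a deeper
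data matrix and counting dimensions. However, we count columns instead of left
kernel vectors, and we produce them by attaching a further piece of trajectory to
the data. Such patching is the behavioral meaning of controllability
\cite{Polderman}. Raising the rank of a Hankel matrix by adding samples is also
the principle of online experiment design \cite{Online,Shortest}. There the added
samples are really collected, whereas ours occur only in the proof.

\noindent The letter contributes the following:
\begin{itemize}
\item In Section~\ref{sec:bound}, a one-step counting argument shows that, for a
controllable system, a rank deficiency at depth $L$ forces a deficiency of at
least $K-L+1$ at depth $K\ge L$;
\item In Section~\ref{sec:lemma}, the choice $K=n+L+1$ proves
\cite[Theorem~1]{Martinelli} under its original assumptions. The choice $K=n+L$
covers the bordered excitation condition.
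\end{itemize}
Thus the theorem is known, and what we offer is its proof.

\smallskip
\noindent\textbf{Notation.} The $t$-th column of a matrix $S$ is $S_t$, and
$S_{1:h}$ consists of its first $h$ columns. We write $\col(\cdot)$ for vertical
stacking, $\vecm S$ for the stacked columns of $S$, and $\one$ for a vector of
ones. If $S$ has $d$ columns and $1\le k\le d$, then $\Hk_k(S)$ is the Hankel
matrix with columns $\col(S_t,\dots,S_{t+k-1})$, $t=1,\dots,d-k+1$.

\section{Data Matrices of Affine Systems}\label{sec:bound}

This section sets up the data matrices and proves the rank bound on which the
rest of the letter depends.

\subsection{Trajectories and Windows}

We study the system
\begin{equation}\label{eq:system}
x^+=Ax+Bu+c,\qquad y=Cx+Du+r,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^z$ and constant vectors $c$ and $r$.

\begin{definition}[Trajectory]
Matrices $(X,U,X^+,Y)$ with $d$ columns form a \emph{trajectory} of length $d$ if
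$X^+=AX+BU+c\one^\top$, $Y=CX+DU+r\one^\top$ and $X_{t+1}=X_t^+$ for $t<d$. Its
input is \emph{persistently exciting} of order $K\le d$ if $\rank\Hk_K(U)=mK$.
\end{definition}

The \emph{window} of depth $k$ at time $t$ is
\begin{equation*}
w_t^k=\col(X_t,U_t,\dots,U_{t+k-1},1)\in\R^{n+mk+1},
\end{equation*}
and the recorded windows form the data matrix
\begin{equation*}
M_k=\begin{bmatrix}w_1^k&\cdots&w_{d-k+1}^k\end{bmatrix}
=\begin{bmatrix}X_{1:d-k+1}\\ \Hk_k(U)\\ \one^\top\end{bmatrix}.
\end{equation*}
Along any trajectory,
\begin{equation}\label{eq:state}
X_{t+j}=A^jX_t+\sum_{i=0}^{j-1}A^{j-1-i}(BU_{t+i}+c).
\end{equation}
We need two immediate consequences. First, if $(A,B)$ is controllable, the affine
system can be steered from any state to any other, because $c$ only translates
the end point by a vector independent of the input. Second, a long window
determines the short windows inside it \emph{linearly}, because its last entry
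supplies the constant. That is, for $K\ge L$ there are matrices $P_j$,
independent of $t$ and of the trajectory, such that
\begin{equation}\label{eq:P}
P_j\,w_t^K=w_{t+j}^L,\qquad j=0,\dots,K-L.
\end{equation}
Their entries will play no role.

\subsection{Continuing the Experiment}

The idea of the next proof is that a new short window lies inside $K-L+1$ long
windows, and makes each of them new as well.

\begin{prop}\label{prop:bound}
Let $(A,B)$ be controllable, take a trajectory of length $d$, and let
$1\le L\le K\le d$. If $M_L$ does not have full row rank, then
\begin{equation}\label{eq:bound}
\rank M_K+(K-L+1)\le n+mK+1.
\end{equation}
\end{prop}

\begin{proof}
Let $V$ be the column space of $M_L$. Since $V$ is a proper subspace and the
vectors with last entry $1$ span $\R^{n+mL+1}$, some vector
$\col(\bar x,\bar u_1,\dots,\bar u_L,1)$ lies outside $V$. Continue the trajectory
beyond time $d$: steer the state to $\bar x$, apply $\bar u_1,\dots,\bar u_L$, and
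then apply zero forever. There is now a \emph{first} time $s$ with
$w_s^L\notin V$, and $s>d-L+1$ by the definition of $V$.

Fix $j\in\{0,\dots,K-L\}$. By \eqref{eq:P}, the matrix $P_j$ maps $w_{s-j}^K$ to
$w_s^L\notin V$, and it maps every earlier window $w_t^K$, $t<s-j$, to
$w_{t+j}^L\in V$. Hence $w_{s-j}^K$ is not a linear combination of earlier
windows. These include all columns of $M_K$, because $s-j>d-K+1$.

Appending $w_{s-K+L}^K,\dots,w_s^K$ to $M_K$, in this order, therefore raises the
rank $K-L+1$ times. The resulting matrix has $n+mK+1$ rows, which gives
\eqref{eq:bound}.
\end{proof}

\section{The Fundamental Lemma and Its Variants}\label{sec:lemma}

Persistency of excitation bounds $\rank M_K$ from below. To prove the result of
\cite{Martinelli}, it only remains to compare this bound with \eqref{eq:bound}.

\begin{thm}[Fundamental lemma for affine systems \cite{Martinelli}]\label{thm:main}
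Let $(A,B)$ be controllable and $L\ge1$. Let $(X,U,X^+,Y)$ be a trajectory of
\eqref{eq:system} of length $d$ whose input is persistently exciting of order
$n+L+1$. Then
\begin{enumerate}
\item[(i)] $\rank M_L=n+mL+1$;
\item[(ii)] $\tilde U\in\R^{m\times L}$ and $\tilde Y\in\R^{z\times L}$ are the
input and output of a trajectory of length $L$ if and only if some
$g\in\R^{d-L+1}$ satisfies
\begin{equation}\label{eq:param}
\begin{bmatrix}\vecm\tilde U\\ \vecm\tilde Y\\ 1\end{bmatrix}
=\begin{bmatrix}\Hk_L(U)\\ \Hk_L(Y)\\ \one^\top\end{bmatrix}g.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $K=n+L+1$. As $\Hk_K(U)$ is a submatrix of $M_K$, we have
$\rank M_K\ge mK$. If (i) failed, \eqref{eq:bound} would give
$mK+n+2\le n+mK+1$, which is false.

(ii) By \eqref{eq:system} and \eqref{eq:state}, there is a fixed matrix $G$ that
maps the depth-$L$ window of any trajectory of length $L$ to its vector
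$\col(\vecm\tilde U,\vecm\tilde Y,1)$. In particular, $GM_L$ is the matrix in
\eqref{eq:param}. The initial state and the inputs are free, so the windows of
such trajectories are exactly the vectors with last entry $1$. By (i), these are
exactly the vectors $M_Lg$ with $\one^\top g=1$. Applying $G$ proves both
directions.
\end{proof}

The step from (i) to (ii) is the standard one
\cite{DePersis,BerberichMPC}, included here for completeness. In
\cite{Martinelli}, part (ii) is worded for a tuple
$(\tilde X,\tilde U,\tilde X^+,\tilde Y)$. Since \eqref{eq:param} does not involve
the states, it characterizes the input-output pairs for which suitable states
exist, as stated above. To parametrize the whole tuple, apply (ii) with
$\col(x,x^+,y)$ as the output. This adds the equations
$\vecm\tilde X=\Hk_L(X)g$ and $\vecm\tilde X^+=\Hk_L(X^+)g$.

A different depth yields the bordered type of excitation condition introduced in
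\cite{Padoan}.

\begin{cor}
Theorem~\ref{thm:main} remains true if the excitation assumption is replaced by
the assumption that $d\ge n+L$ and $\col(\Hk_{n+L}(U),\one^\top)$ has full row
rank.
\end{cor}

\begin{proof}
Take $K=n+L$, so that $\rank M_K\ge mK+1$. If (i) failed, \eqref{eq:bound} would
give $(mK+1)+(n+1)\le n+mK+1$, which is false. The proof of (ii) used only (i).
\end{proof}

For linear systems ($c=0$, $r=0$), delete the entry $1$ from all windows. The
proof of Proposition~\ref{prop:bound} is otherwise unchanged, and the right-hand
side of \eqref{eq:bound} becomes $n+mK$. The choice $K=n+L$ then gives the
classical rank condition of \cite{Willems} from excitation of order $n+L$. The
extra order in Theorem~\ref{thm:main} thus pays for exactly one extra row.

This extra order cannot simply be dropped. Take $n=m=L=1$ and $x^+=u$, with
$U=[\,1\;0\;1\;0\,]$ and $X=[\,0\;1\;0\;1\,]$. The input is persistently exciting
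of order $2$, but $X+U=\one^\top$, so (i) fails. Here $\rank M_K=2$ for
$K=1,2,3$, and \eqref{eq:bound} holds with equality for these depths.

We close by comparing the proofs. In \cite{Martinelli}, a left kernel vector of
$M_L$ is shifted into an explicit block matrix, whose rows are combined with the
coefficients of the characteristic polynomial of $A$. A separate proposition
keeps $\one^\top$ out of the row space of the input Hankel matrix, and back
substitution then shows that the kernel vector vanishes. In \cite{vanWaarde}, the
dimension count disposes only of the input part of the kernel vector. The state
part still needs the Cayley--Hamilton theorem and back substitution. In
\cite{BerberichProof}, that theorem is used to build a structured matrix whose
full row rank must then be established. One can also reduce the affine case to
the linear one by differencing the data, but one of the linear proofs is then
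still required. In Proposition~\ref{prop:bound}, the state, the inputs and the
constant are handled together, and independence follows from the minimality of
$s$ alone. Unlike \cite{BerberichProof}, we obtain no singular value bounds. The
comparison does not extend to the proofs in the appendix of \cite{Padoan}, which
we have not examined.

\section{Conclusion}

We have proved the fundamental lemma for controllable affine systems by a single
dimension count. Controllability lets the experiment reach any window that the
data fail to span. The first such window creates $n+2$ new long windows, while
excitation of order $n+L+1$ leaves room for only $n+1$. Whether this count can be
made quantitative for noisy data is a natural next question.

\end{document}
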